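\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\fil}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf The Price of a Time-Consistent Risk Constraint:\\ A Boundary Layer Governed by Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the optimal expected cost of a finite Markov decision process depends on the threshold of a nested, time-consistent risk constraint. Policies are deterministic and history-dependent. The one-step risk mappings are convex, risk-averse and strictly monotone, and satisfy a mild expansion condition. Let $s$ be the excess of the threshold over the least attainable risk. For a horizon $N$, we assume a unichain model, geometric convergence of the risk value iteration, and a positive risk premium. We prove that, for all $s$ down to an exponentially small level, the optimal cost equals $N$ times the value of the \emph{risk-neutral} linear program plus $\Gamma\log^+(1/s)$. The constant $\Gamma$ is an explicit ratio of excess cost to the relative entropy between nominal and worst-case transitions. The error is $O(\sqrt N)$, and it is $O(1)$ away from the breakpoints of the linear program. If the risk-minimizing actions are unique and the risk mappings are locally smooth, a capped form of the law holds at every feasible threshold. Away from breakpoints, the logarithmic term is also the extra cost of the nested constraint over a static CVaR or mean-semideviation constraint. For the discounted infinite-horizon problem, with no ergodicity assumption, we show that a slack $s$ saves $s^{\alpha+o(1)}$, where $\alpha<1$ is given by a critical R\'enyi order whenever that order is finite. A two-state maintenance example illustrates both laws.
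\end{abstract}

\section{Introduction}
Many control problems ask for a low expected cost subject to a bound on risk. A maintenance schedule must limit the exposure to failures, and a trading strategy must limit the exposure to losses. Chow and Pavone \cite{CP13} proposed to express such a bound through a composition of one-step risk mappings \cite{Rus10}, so that risk is assessed consistently over time. They derived a dynamic program whose state includes the remaining risk threshold. The recursion is exact, but each step is a nonconvex minimization over threshold functions, and it does not reveal how the optimal cost depends on the threshold or on the risk measure. They asked how the recursion can be handled efficiently, how the optimal cost compares with the cost under a time-inconsistent constraint, and what happens over an infinite horizon.

Later work has produced a grid discretization of the threshold \cite{CPgrid}, a time-consistent reformulation of the optimization problem \cite{CP15}, and Lagrangian lower bounds for discounted models \cite{Ahmadi}. In the related setting of robust constraints, it is known that strong duality can fail \cite{Ma} and that Markov policies can be suboptimal \cite{GG}. Static and nested risk measures have been compared as functionals \cite{Iancu}. These results do not identify the cost that risk aversion adds to the constrained problem, and we are not aware of an earlier formula for it.

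We give such formulas. The relevant variable is the \emph{slack} $s$, the threshold minus the least attainable risk. We work with finite models, deterministic history-dependent policies, and convex, risk-averse, strictly monotone risk mappings that satisfy a mild expansion condition. There are three contributions.

First, consider a unichain model whose risk value iteration converges geometrically and whose risk-minimizing policies carry a positive risk premium. We prove that the optimal cost over $N$ stages is
\begin{equation}\label{eq:intro}
N\varphi(g+s/N)+\Gamma\log^+(1/s)+O(\sqrt N)\qquad\text{for all } s\ge e^{-\theta_0N},
\end{equation}
with some $\theta_0>0$ (Theorem \ref{thm:main}). Here $g$ is the least risk per stage, $\varphi$ is the value of the classical risk-neutral linear program \cite{Altman}, and $\Gamma$ is the least excess cost per unit of relative entropy. Away from the breakpoints of $\varphi$, the error is bounded independently of $N$. If the risk-minimizing actions are unique and the mappings are locally smooth, the formula extends to all $s\ge0$ once the logarithm is capped at $\bar\kappa N$, where $\bar\kappa$ is a relative entropy rate. Thus, among feasible thresholds, risk aversion affects the cost per stage only in an exponentially thin layer next to the least attainable risk.

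Second, under the same assumptions and away from breakpoints, the logarithmic term equals, up to $O(1)$, the difference between the optimal costs under nested and static constraints (Corollary \ref{cor:static}). This answers the comparison question of \cite{CP13} for these models.

Third, for any fixed discount factor and with no ergodicity assumption, we find the exponent with which the infinite-horizon cost responds to a small slack (Theorem \ref{thm:disc}). It is $1-1/t^*$ for a critical R\'enyi order $t^*$, provided that $t^*$ is finite.

The mechanism is that slack behaves like a gambler's wealth. The controller can distribute it among successor states at prices set by the worst-case transition probabilities, while the successor is drawn from the nominal ones. The resulting bets are favorable, so a tiny slack can be grown exponentially until it frees the controller from the risk-minimizing actions. We borrow log-optimal betting and its hitting-time analysis from Kelly \cite{Kelly} and Breiman \cite{Breiman}, and betting against a convex set of measures from \cite{GHK}. The change of measure in our lower bound is in the spirit of quantile hedging \cite{FL}, and power laws for discounted goal-reaching occur in portfolio theory \cite{Browne}. The first term of \eqref{eq:intro} has precedents in beyond-worst-case synthesis \cite{BFRR,CR} and safe opponent exploitation \cite{GS}, where a controller risks only what it has already gained. Bounded loss for nondegenerate linear programs is familiar from revenue management \cite{JK}.

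Section \ref{sec:prelim} collects the background and Section \ref{sec:ps} states the problem. Sections \ref{sec:finite} and \ref{sec:disc} treat the finite and the infinite horizon. Section \ref{sec:dis} covers static constraints, CVaR, computation and an example, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
Throughout, $C$ and the constants in $O(\cdot)$ may change from line to line. They depend on the model and on parameters declared fixed, but never on the horizon, the slack or the policy. Logarithms are natural, and $\KL(q\|p)=\sum_yq(y)\log(q(y)/p(y))$.

\subsection{Markov Decision Processes}
We consider a Markov decision process (MDP) with a finite state space $S$, finite nonempty action sets $U(x)$, and transition probability vectors $Q_{x,u}\in\reals^S$. The set of deterministic history-dependent policies is $\Pi$, and $\fil_k$ is the history up to the state $x_k$. A stationary policy is a map $f$ with $f(x)\in U(x)$. The MDP is \emph{unichain} if every stationary policy has a single recurrent class. In that case $\mu_f$ denotes the invariant state-action distribution of $f$, and $\mu_f(z)$ the mean of a function $z(x,u)$. The following facts are standard \cite[Ch.~8]{Puterman}.

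\begin{lemma}[Average cost]\label{lem:poisson}
Let the MDP be unichain and let $U'(x)\subseteq U(x)$ be nonempty. The invariant state-action distributions supported on $U'$ form the convex hull of the $\mu_f$ with $f(x)\in U'(x)$ for all $x$. Given $z$, let $\bar z$ be the least value of $\mu_f(z)$ over these $f$. Then there is $w\in\reals^S$ with
\[
\min_{u\in U'(x)}\{z(x,u)+Q_{x,u}\cdot w\}=\bar z+w(x),\qquad x\in S.
\]
\end{lemma}

Consequently, as long as the actions lie in $U'$,
\begin{equation}\label{eq:poisson}
\sum_{k=i}^{j-1}z(x_k,u_k)\ \ge\ (j-i)\bar z+M_j-M_i-2\|w\|_\infty ,
\end{equation}
where $M$ is the martingale with bounded increments $w(x_{k+1})-Q_{x_k,u_k}\cdot w$. If $U'$ consists of a single stationary policy, the two sides differ by at most $4\|w\|_\infty$. We will take expectations in \eqref{eq:poisson} at bounded stopping times.

We also use the usual drift estimate \cite{Hajek}, which follows from $e^y\le1+y+y^2$ for $|y|\le1$.

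\begin{lemma}[Drift]\label{lem:drift}
Given $A,\delta>0$, there are $\omega>0$ and $\vartheta<1$ such that $|X|\le A$ and $\E X\le-\delta$ imply $\E e^{\omega X}\le\vartheta$.
\end{lemma}

\subsection{Time-Consistent Dynamic Risk Measures}
\begin{definition}[One-step risk mappings]\label{def:risk}
Each pair $(x,u)$ carries a function $\rho=\rho_{x,u}:\reals^S\to\reals$ that depends only on the coordinates in the support of $Q_{x,u}$ and has the following properties.
\begin{itemize}
\item It is convex and monotone, $\rho(0)=0$, and $\rho(v+t)=\rho(v)+t$ for constants $t$.
\item It is risk-averse: $\rho(v)\ge Q_{x,u}\cdot v$.
\item For each $v,b\in\reals^S$ there are $C,\eta>0$ such that
\begin{equation}\label{eq:exp}
\rho(v+tb)\le\rho(v)+t\max_{p\in\partial\rho(v)}p\cdot b+Ct^{1+\eta},\qquad 0\le t\le1 .
\end{equation}
\end{itemize}
\end{definition}

The subdifferential $\partial\rho_{x,u}(v)$ is a compact convex set of probability vectors that vanish outside the support of $Q_{x,u}$. Its elements are the \emph{worst-case transition probabilities} for $v$. Every convex function satisfies \eqref{eq:exp} with a remainder $o(t)$, so the third property only asks for a rate.

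\begin{example}
Definition \ref{def:risk} covers the conditional value at risk, $\mathrm{CVaR}_a(v)=\min_z\{z+\E(v-z)_+/a\}$ with $0<a<1$, and its mixtures with the expectation. It also covers the entropic risk and the mean-semideviation $\E v+\chi\,(\E(v-\E v)_+^m)^{1/m}$, with $0\le\chi\le1$ and $m\ge1$.
\end{example}

Given a constraint cost $d(x,u)$, the nested risk of a policy is defined by $R_0^\pi=0$ and
\[
R_N^\pi(x)=d(x,u)+\rho_{x,u}\bigl(y\mapsto R_{N-1}^{\pi_y}(y)\bigr),
\]
where $u$ is the first action of $\pi$ and $\pi_y$ is its continuation after a transition to $y$. By monotonicity, the least risk $L_n(x)=\min_\pi R_n^\pi(x)$ satisfies
\begin{equation}\label{eq:L}
L_0=0,\qquad L_n=TL_{n-1},\qquad (Tv)(x):=\min_{u\in U(x)}\{d(x,u)+\rho_{x,u}(v)\}.
\end{equation}

\section{Problem Statement}\label{sec:ps}
Let $c(x,u)$ be the objective cost. Write $J_N^\pi(x)=\E\sum_{k<N}c(x_k,u_k)$ and $D_N=\sum_{k<N}d(x_k,u_k)$. The problem of \cite{CP13} is feasible exactly when its threshold is at least $L_N(x)$, so we parametrize it by the excess.

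\begin{quote}
{\bf Optimization problem $\mathcal{OPT}$.} For a state $x$, a horizon $N$ and a slack $s\ge0$, find
\[
W_N(x,s):=\min\bigl\{J_N^\pi(x):\ \pi\in\Pi,\ R_N^\pi(x)\le L_N(x)+s\bigr\}.
\]
\end{quote}

An action $u$ and a vector $s'\in[0,\infty)^S$ are \emph{admissible} at $(n,x,s)$ if
\begin{equation}\label{eq:adm}
d(x,u)+\rho_{x,u}(L_{n-1}+s')\le L_n(x)+s .
\end{equation}
A \emph{slack process} for a policy starts at $s_0=s$ and evolves by $s_{k+1}=s'_k(x_{k+1})$, where $(u_k,s_k')$ is $\fil_k$-measurable and admissible at $(N-k,x_k,s_k)$. The quantity $r_k:=L_{N-k}(x_k)+s_k$ is the threshold state of \cite{CP13}. The next lemma restates its role.

\begin{lemma}[Slack processes]\label{lem:slack}
A policy is feasible for $\mathcal{OPT}$ if and only if it has a slack process. In that case $\E[D_N-D_k\mid\fil_k]\le r_k$ for all $k$.
\end{lemma}
\begin{proof}
For a feasible policy and $k\ge1$, let $s_k$ be its risk-to-go minus $L_{N-k}(x_k)$. This defines a slack process. Conversely, given a slack process, backward induction in \eqref{eq:adm} bounds the risk-to-go by $r_k$. By risk aversion, the risk-to-go is at least $\E[D_N-D_k\mid\fil_k]$.
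\end{proof}

\section{The Optimal Cost over a Long Horizon}\label{sec:finite}
We first define the constants in \eqref{eq:intro}. We then treat slacks that are bounded away from zero, and finally the boundary layer.

\subsection{Assumptions and constants}
\begin{itemize}
\item[(A1)] The MDP is unichain.
\item[(A2)] There are $g\in\reals$, $h\in\reals^S$ and $\gamma\in(0,1)$ with $\|L_n-ng-h\|_\infty\le C\gamma^n$.
\end{itemize}
Then $Th=g+h$. We call an action \emph{safe} if it attains the minimum in $(Th)(x)$, and a stationary policy safe if all its actions are. There is $n_0$ such that, for $n\ge n_0$, all minimizers in \eqref{eq:L} are safe.
\begin{itemize}
\item[(A3)] \emph{Positive risk premium.} The number $\delta:=g-\max_{f\text{ safe}}\mu_f(d)$ is positive.
\item[(A4)] \emph{Strict monotonicity.} For each safe pair $(x,u)$, every $p\in\partial\rho_{x,u}(h)$ has the same support as $Q_{x,u}$.
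\end{itemize}
The model is \emph{regular} if there is only one safe policy $f_0$ and each $\rho_{x,f_0(x)}$ has a H\"older continuous gradient near $h$. Simple sufficient conditions for (A1)--(A4) are given in Remark \ref{rem:ass}.

The risk-neutral linear program has value
\[
\varphi(r):=\min\bigl\{\mu(c):\ \mu\in\mathrm{conv}\{\mu_f\},\ \mu(d)\le r\bigr\}.
\]
This function is convex, nonincreasing and piecewise linear. By (A3), $g$ lies in the interior of its domain. \emph{In what follows, $I\subset[g,\infty)$ is a fixed compact interval that contains no breakpoint of $\varphi$.}

For a safe pair, define
\[
\kappa(x,u):=\min_{p\in\partial\rho_{x,u}(h)}\KL(Q_{x,u}\|p),
\]
and let $p_{x,u}$ be a minimizer. Averaging the equation $Th=g+h$ shows that, for safe $f$, the difference $g-\mu_f(d)$ is the $\mu_f$-mean of the premium $\rho_{x,u}(h)-Q_{x,u}\cdot h$. If $\kappa(x,u)=0$, then $Q_{x,u}$ is a subgradient at $h$, and $\rho_{x,u}(0)=0$ forces this premium to vanish. Hence (A3) gives $\bar\kappa:=\min_{f\text{ safe}}\mu_f(\kappa)>0$. We set
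\begin{equation}\label{eq:Gamma}
\Gamma:=\min_{f\text{ safe}}\frac{\mu_f(c)-\varphi(g)}{\mu_f(\kappa)}\ \ge0 ,
\end{equation}
and let $f^*$ attain this minimum. If $\varphi$ has a negative left derivative at $g$, then $\mu_f(c)\ge\varphi(g-\delta)>\varphi(g)$ for every safe $f$, so $\Gamma>0$.

\subsection{Thresholds outside the layer}
Let $[r^-,r^+]$ be a maximal interval on which $\varphi$ is linear, with slope $-\lambda$. Apply Lemma \ref{lem:poisson} to $c+\lambda d$, with all actions allowed, and call the least mean $a_\lambda$. By linear programming duality, $\varphi(r)=a_\lambda-\lambda r$ on this interval. The reduced cost $\Delta_\lambda(x,u):=c(x,u)+\lambda d(x,u)+Q_{x,u}\cdot w-w(x)-a_\lambda$ is nonnegative, and every policy satisfies
\begin{equation}\label{eq:regret}
J_N^\pi(x)=N\varphi(r)+\lambda(Nr-\E D_N)+\E\sum_{k<N}\Delta_\lambda(x_k,u_k)+O(1),\qquad r\in[r^-,r^+].
\end{equation}
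If $\lambda>0$, then $r^-$ and $r^+$ are the extreme values of $\mu(d)$ over the invariant distributions supported on $\{\Delta_\lambda=0\}$. By Lemma \ref{lem:poisson}, there are stationary policies $f^\pm$ with $\Delta_\lambda(x,f^\pm(x))=0$ for all $x$ and $\mu_{f^\pm}(d)=r^\pm$. If $\lambda=0$, then $r^+=\infty$. We obtain $f^-$ in the same way and put $f^+=f^-$.

\begin{lemma}[Outside the layer]\label{lem:bulk}
Assume (A1)--(A3) and fix $\bar s\in(0,1]$. Then $W_N(x,s)\ge N\varphi(g+s/N)-C$ for all $s\ge0$. Moreover, for $s\ge\bar s$:
\begin{itemize}
\item[(a)] $W_N(x,s)\le N\varphi(g+s/N)+C\sqrt N$;
\item[(b)] $W_N(x,s)\le N\varphi(g+s/N)+C$ if $g+s/N\in I$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $r=g+s/N$ and take a linear piece that contains $r$. There are finitely many pieces, so the constants below are uniform. Every feasible policy has $\E D_N\le r_0\le Nr+C$, and \eqref{eq:regret} gives the lower bound.

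\emph{Step (1): two admissible moves.} With $n$ stages left, let $\xi(y):=L_n(x)-d(x,u)-L_{n-1}(y)$. By (A2), $|\xi|\le\bar\xi$ for a constant $\bar\xi\ge1$. The realized values $\xi_k$ telescope:
\begin{equation}\label{eq:xi}
\sum_{k=i}^{j-1}\xi_k=\sum_{k=i}^{j-1}\bigl(g-d(x_k,u_k)\bigr)+O(1).
\end{equation}
A \emph{free step} uses any action and $s'=s+\xi$. It is admissible when $s\ge\bar\xi$, because $L_{n-1}+s'$ is then the constant $L_n(x)+s-d(x,u)$.

A \emph{recovery step} uses a minimizer in \eqref{eq:L} and $s'=s(1+\nu\xi)$. Here $\nu>0$ is a constant with $\nu\bar\xi\le1/2$ and $\nu\bar\xi^2\le\delta/2$. In this case $\xi=\rho(L_{n-1})-L_{n-1}$, so
\[
L_{n-1}+s'=(1-\nu s)L_{n-1}+\nu s\,\rho(L_{n-1})+s .
\]
By convexity, the step is admissible when $\nu s\le1$. By risk aversion, it does not decrease the expected slack. Suppose that recovery steps are made between two stopping times $i\le j\le N-n_0$. Their actions are safe. From $\log(1+\nu\xi)\ge\nu\xi-\nu^2\bar\xi^2$, \eqref{eq:xi}, \eqref{eq:poisson} and (A3) we get
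\begin{equation}\label{eq:rec}
\E[\log s_j-\log s_i\mid\fil_i]\ge\nu\Bigl(\frac\delta2\,\E[j-i\mid\fil_i]-C\Bigr),
\end{equation}
with $C$ independent of $\nu$.

In the last $n_0$ stages, both policies below use minimizers in \eqref{eq:L} and keep the slack constant. The policy in Step (3) does the same in a final incomplete block.

\emph{Step (2): proof of (a).} Schedule $f^-$ for the first $\lceil N(r^+-r)/(r^+-r^-)\rceil$ free steps and $f^+$ for the later ones. If $\lambda=0$, use $f^-$ throughout. Let $f_i$ be the policy scheduled for the $i$th free step. Then $\sum_{i\le N}\mu_{f_i}(c)=N\varphi(r)+O(1)$. The sequence
\[
j\mapsto s+\sum_{i\le j}\bigl(g-\mu_{f_i}(d)\bigr)
\]
is concave and is at least $-C$ at $j=0$ and at $j=N$. It is therefore at least $-C$ for all $j\le N$.

By \eqref{eq:xi} and \eqref{eq:poisson}, a run of $m$ free steps with one policy $f$ changes the slack by $m(g-\mu_f(d))$, plus bounded martingale increments, plus a term of absolute value at most a constant $C_0$. Whenever the slack is below $B_0:=\bar\xi+1$, pause the schedule and make recovery steps until the slack reaches $B_1:=B_0+C_0+1$. Take $\nu\le1/B_1$. A pause starts with slack at least $\bar s$ and ends with slack at most $2B_1$. By \eqref{eq:rec}, its conditional expected length is bounded.

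Let $M$ collect the martingale increments of the free steps. Before pause $i+1$ there are $i$ completed pauses and at most $i+2$ runs, so
\[
B_0>-C-\max_k|M_k|-C_0(i+2)+(C_0+1)i .
\]
Thus $i\le C+\max_k|M_k|$. By Doob's inequality, the expected numbers of pauses, of runs and of non-free steps are all $O(\sqrt N)$. Applying \eqref{eq:poisson} to $c$ on each run proves (a).

\emph{Step (3): proof of (b).} Let $\underline r=\min I$ and fix $\bar r\in(\max I,r^+)$. Note that $\underline r\ge g$ and $\underline r>r^-$. Divide time into blocks of a large constant length $K$, and set $B=2K\bar\xi$. Then take $\nu$ so small that $(1+\nu\bar\xi)^K\le2$ and $2\nu B\le1$. A block that starts at stage $k$ consists of
\begin{itemize}
\item recovery steps, if $s_k<B$;
\item free steps with $f^-$, if $s_k\ge B$ and $r_k\le\bar r(N-k)$;
\item free steps with $f^+$, otherwise.
\end{itemize}
All these steps are admissible. Consider
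\[
\psi_k:=s_k+\log s_k-(\underline r-g)(N-k).
\]
Its increments are bounded, and $\psi_0\ge\log\bar s$. For large $K$, its conditional drift over a block of the first kind is at least $\nu$, by \eqref{eq:rec}. Over a block of the second kind, the drift is at least $K(\underline r-r^-)-C-\log2\ge1$. At the start of a block of the third kind, $\psi_k\ge(\bar r-\underline r)(N-k)-C$. Lemma \ref{lem:drift} therefore gives
\[
\E e^{-\omega\psi_{k+K}}\le\vartheta\,\E e^{-\omega\psi_k}+Ce^{-\omega(\bar r-\underline r)(N-k)} .
\]
Hence the sum of $\E e^{-\omega\psi_k}$ over the blocks is bounded. A recovery block starts with $\psi_k\le B+\log B$, so the expected number of non-free steps is bounded. Free steps have $\Delta_\lambda=0$, so the sum in \eqref{eq:regret} is $O(1)$. This proves (b) if $\lambda=0$.

Suppose that $\lambda>0$. The process $Y_k:=r_k-\bar r(N-k)$ has bounded increments, and $Y_0\le C$. When $Y_k$ exceeds a suitable constant, the block is of the third kind, and the drift of $Y$ is at most $K(\bar r-r^+)+C\le-1$. Lemma \ref{lem:drift} gives $\E e^{\omega Y_{k+K}}\le\vartheta\,\E e^{\omega Y_k}+C$, and hence $\E r_N\le C$. Finally, $r_k-d(x_k,u_k)-r_{k+1}$ is zero in free steps and bounded in the others. Thus $\E D_N\ge r_0-\E r_N-C\ge Nr-C$, and (b) follows from \eqref{eq:regret}.
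\end{proof}

\subsection{Thresholds inside the layer}
For a safe pair, define the \emph{bet} $b_{x,u}(y):=Q_{x,u}(y)/p_{x,u}(y)$ on the support of $Q_{x,u}$, and set it to zero elsewhere. The first-order condition for the minimizer $p_{x,u}$ reads
\begin{equation}\label{eq:foc}
\max_{p\in\partial\rho_{x,u}(h)}p\cdot b_{x,u}=1 .
\end{equation}
The next lemma shows that a small slack can be traded at the prices $p_{x,u}$, up to small errors.

\begin{lemma}[Small slacks]\label{lem:local}
Assume (A1)--(A4). There are $C_1,\eta>0$, $\gamma_1,\bar s\in(0,1)$ and $n_1$ such that the following hold for $n\ge n_1$ and $0\le s\le\bar s$.
\begin{itemize}
\item[(a)] If $(u,s')$ is admissible at $(n,x,s)$, then $u$ is safe and $p_{x,u}\cdot s'\le s+C_1\gamma_1^n$. In a regular model, $p_{x,u}\cdot s'\le(1+C_1\gamma_1^n)s$.
\item[(b)] The number $\varepsilon:=C_1(s^\eta+\gamma_1^n)$ is at most $\min\{1,\bar\kappa/2\}$. If $u$ is safe, then $(u,e^{-\varepsilon}s\,b_{x,u})$ is admissible, provided that $s\ge\gamma_1^n$ or that the model is regular.
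\end{itemize}
\end{lemma}
\begin{proof}
Drop the subscripts $x,u$. Take $\eta\le1/2$ small enough to serve in \eqref{eq:exp} for $v=h$ and all the bets and, in a regular model, as the H\"older exponent. Put $\gamma_1=\gamma^\eta$. We choose $C_1$ large, and then $\bar s$ small and $n_1$ large. This gives the bound on $\varepsilon$.

With $h_n:=L_n-ng$, condition \eqref{eq:adm} reads $d(x,u)+\rho(h_{n-1}+s')\le g+h_n(x)+s$. Replacing $h_{n-1}$ and $h_n$ by $h$ changes each side by at most $C\gamma^n$. Since $s'\ge0$, this excludes the actions that are not safe. For a safe action it gives $p\cdot s'\le\rho(h+s')-\rho(h)\le s+C\gamma^n$.

Conversely, by \eqref{eq:exp} and \eqref{eq:foc}, the vector $s'=tb$ is admissible if $t+Ct^{1+\eta}+C\gamma^n\le s$. Let $t=e^{-\varepsilon}s$ and $s\ge\gamma_1^n$. Since $\gamma\le\gamma_1^2$, the left side is at most $s(1-\varepsilon/2+Cs^\eta+C\gamma_1^n)\le s$.

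In a regular model, $f_0(x)$ is the minimizer in \eqref{eq:L} for large $n$. Admissibility then means exactly that $\rho(h_{n-1}+s')-\rho(h_{n-1})\le s$. By H\"older continuity and (A4), $p\le(1+C\gamma_1^n)\nabla\rho(h_{n-1})$ coordinatewise, which gives (a). For (b), convexity yields
\[
\rho(h_{n-1}+tb)-\rho(h_{n-1})\le t\,\nabla\rho(h_{n-1}+tb)\cdot b\le t\bigl(1+C(s^\eta+\gamma_1^n)\bigr)\le se^{-\varepsilon}(1+\varepsilon)\le s. \qedhere
\]
\end{proof}

We can now prove the main result. Write $\ell:=\log^+(1/s)=\max\{0,\log(1/s)\}$, with $\ell=\infty$ for $s=0$.

\begin{theorem}[Boundary layer]\label{thm:main}
Assume (A1)--(A4).
\begin{itemize}
\item[(a)] There is $\theta_0>0$ such that, uniformly in $x$ and $s\ge e^{-\theta_0N}$,
\[
W_N(x,s)=N\varphi(g+s/N)+\Gamma\ell+O(\sqrt N).
\]
The error is $O(1)$ if $g+s/N\in I$.
\item[(b)] If the model is regular, then, uniformly in $x$ and in all $s\ge0$,
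\[
W_N(x,s)=N\varphi(g+s/N)+\Gamma\min\{\ell,\bar\kappa N\}+O(\sqrt N).
\]
For each fixed $\epsilon>0$, the error is $O(1)$ if $g+s/N\in I$ and $|\ell/N-\bar\kappa|\ge\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\bar s$ from Lemma \ref{lem:local}. Lemma \ref{lem:bulk} settles the case $s\ge\bar s$. We may thus assume that $s<\bar s$ and that $N$ is large. Then $N\varphi(g+s/N)=N\varphi(g)+O(1)$, and $g+s/N\in I$ implies that $g$ is not a breakpoint.

Let $A>0$ be such that $e^{-1}b_{x,u}(y)\ge e^{-A}$ for all safe transitions of positive probability. For (a), choose $\zeta\in(0,1/2]$ and $\theta_0\in(0,\zeta\bar\kappa/4]$ with
\begin{equation}\label{eq:theta}
\theta_0+A\zeta\le\tfrac12\log(1/\gamma_1),
\end{equation}
and put $\bar N=\lfloor\zeta N\rfloor$. Then $\ell\le\bar\kappa\bar N/2$. For (b), put $\bar N=N-n_1$.

While the actions are safe, define the log-likelihood ratio
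\[
\Lambda_k:=\sum_{j<k}\log b_{x_j,u_j}(x_{j+1}).
\]
The process $e^{-\Lambda_k}$ is a martingale with mean one. The process $\Lambda_k-\sum_{j<k}\kappa(x_j,u_j)$ is a martingale with bounded increments.

\emph{Step (1): the cost of a feasible policy.} Take a feasible policy and a slack process for it. Let $\tau$ be the first stage with $s_\tau>\bar s$, capped at $\bar N$. By Lemma \ref{lem:local}(a) and (A4), all actions before $\tau$ are safe and $s_\tau\le C$. By \eqref{eq:Gamma}, the function $c-\varphi(g)-\Gamma\kappa$ has least mean zero over the safe policies. Hence \eqref{eq:poisson} gives
\begin{equation}\label{eq:phase1}
\E\sum_{k<\tau}\bigl(c(x_k,u_k)-\varphi(g)\bigr)\ge\Gamma\,\E\Lambda_\tau-C .
\end{equation}
For the remaining stages, take a linear piece of $\varphi$ that contains $g$, so that $a_\lambda=\varphi(g)+\lambda g$. Lemma \ref{lem:slack} gives $\E[D_N-D_\tau]\le\E r_\tau\le g\,\E[N-\tau]+C$. Applying \eqref{eq:poisson} to $c+\lambda d$, we find that the expected cost from $\tau$ on is at least $\varphi(g)\E[N-\tau]-C$. Altogether,
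\begin{equation}\label{eq:low}
J_N^\pi(x)\ge N\varphi(g)+\Gamma\,\E\Lambda_\tau-C .
\end{equation}

\emph{Step (2): the likelihood ratio limits the growth of the slack.} Let $Z_k:=s_ke^{-\Lambda_k}$. On $\{k<\tau\}$,
\[
\E[Z_{k+1}\mid\fil_k]=e^{-\Lambda_k}\,p_{x_k,u_k}\cdot s_k' .
\]
In case (a), Lemma \ref{lem:local}(a) and \eqref{eq:theta} give $\E Z_\tau\le s+C\gamma_1^{N/2}\le Cs$. In case (b), the lemma gives $\E Z_\tau\le s\prod_n(1+C_1\gamma_1^n)\le Cs$.

To define $\Lambda_{\bar N}$ on every path, modify the policy so that it follows $f^*$ from $\tau$ on. This does not affect $\Lambda_\tau$ or $Z_\tau$. Suppose that $s>0$. If $s_\tau>\bar s$, then
\[
\Lambda_\tau=\ell+\log s_\tau-\log(Z_\tau/s)\ge\ell+\log\bar s-Z_\tau/s .
\]
Otherwise $\Lambda_\tau=\Lambda_{\bar N}$. Therefore
\begin{equation}\label{eq:info}
\E\Lambda_\tau\ge\E\min\{\ell,\Lambda_{\bar N}\}-C .
\end{equation}
This also holds for $s=0$ in case (b), since then $Z_\tau=0$ and $\tau=\bar N$.

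In case (a), \eqref{eq:poisson} gives $\Lambda_{\bar N}\ge\bar\kappa\bar N+M_{\bar N}-C$ for a martingale $M$ with bounded increments and $M_0=0$. Since $\ell\le\bar\kappa\bar N/2$, Azuma's inequality yields $\E(\ell-\Lambda_{\bar N})_+\le C$. So $\E\Lambda_\tau\ge\ell-C$.

In case (b), $\Lambda_{\bar N}=\bar\kappa N+M_{\bar N}+O(1)$, so the right side of \eqref{eq:info} is at least $\min\{\ell,\bar\kappa N\}-C\sqrt N$. If $\ell\le(\bar\kappa-\epsilon)N$, Azuma's inequality bounds $\E(\ell-\Lambda_{\bar N})_+$ by a constant. If $\ell\ge(\bar\kappa+\epsilon)N$, it bounds $\E(\Lambda_{\bar N}-\ell)_+$ by a constant. In both situations, $C\sqrt N$ improves to $C$. Together with \eqref{eq:low}, this proves all the lower bounds.

\emph{Step (3): a matching policy.} Follow $f^*$ and make the bets of Lemma \ref{lem:local}(b):
\[
s_{k+1}=e^{-\varepsilon_k}s_k\,b_{x_k,u_k}(x_{k+1}),\qquad\varepsilon_k=C_1\bigl(s_k^\eta+\gamma_1^{N-k}\bigr).
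\]
Stop at the first stage $\sigma$ with $s_\sigma>\bar s$, capped at $\bar N$. In case (a), \eqref{eq:theta} ensures that $s_k\ge\gamma_1^{N/2}\ge\gamma_1^{N-k}$, so the bets are admissible in both cases. If $s_\sigma>\bar s$, continue with the policy of Lemma \ref{lem:bulk} for the slack $\bar s$. Otherwise continue with minimizers in \eqref{eq:L}. This policy is feasible by Lemma \ref{lem:slack}. If $s=0$, its cost is $N\mu_{f_0}(c)+O(1)=N\varphi(g)+\Gamma\bar\kappa N+O(1)$, as required. Assume now that $s>0$.

We first bound the total loss $\mathcal E:=\sum_{k<\sigma}\varepsilon_k$. Take $w$ from Lemma \ref{lem:poisson} for the function $\kappa$ and the single policy $f^*$. Before $\sigma$, the process $\log s_k+w(x_k)$ has drift $\mu_{f^*}(\kappa)-\varepsilon_k\ge\bar\kappa/2$. By Jensen's inequality, $X_k:=s_k^\eta e^{\eta w(x_k)}$ satisfies $\E[X_{k+1}\mid\fil_k]\ge e^{\eta\bar\kappa/2}X_k$ on $\{k<\sigma\}$. Summing over $k$ gives
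\begin{equation}\label{eq:sum}
(e^{\eta\bar\kappa/2}-1)\,\E\sum_{k<\sigma}X_k\le\E X_\sigma\le C .
\end{equation}
Hence $\E\mathcal E\le C$. Since $\Lambda_\sigma=\ell+\log s_\sigma+\mathcal E$, we obtain $\E\Lambda_\sigma\le\ell+C$. In case (b), we also have $\E\Lambda_\sigma=\bar\kappa\,\E\sigma+O(1)\le\bar\kappa N+C$.

Under $f^*$, inequality \eqref{eq:phase1} with $\sigma$ in place of $\tau$ is an equality up to $O(1)$. On $\{s_\sigma>\bar s\}$, Lemma \ref{lem:bulk} bounds the remaining expected cost by $(N-\sigma)\varphi(g)+C\sqrt N$. If $g$ is not a breakpoint, part (b) of that lemma, applied to a short interval starting at $g$, replaces $C\sqrt N$ by $C$.

It remains to show that the event $\{s_\sigma\le\bar s\}$ adds only $O(1)$. In case (b), only $n_1$ stages are left on this event. In case (a), the event implies that $\sigma=\bar N$ and $\Lambda_{\bar N}\le\ell+\mathcal E$. So either $\Lambda_{\bar N}\le3\bar\kappa\bar N/4$ or $\mathcal E\ge\bar\kappa\bar N/4$. By the inequalities of Azuma and Markov, this has probability $O(1/N)$, while the remaining cost is $O(N)$. The upper bounds follow.
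\end{proof}

In particular, a regular model satisfies, for every $\theta\ge0$,
\begin{equation}\label{eq:profile}
\lim_{N\to\infty}\frac1N\,W_N(x,e^{-\theta N})=\varphi(g)+\bigl(\mu_{f_0}(c)-\varphi(g)\bigr)\min\{1,\theta/\bar\kappa\}.
\end{equation}
As $\theta$ runs from $0$ to $\bar\kappa$, the cost per stage moves linearly from the risk-neutral optimum to the cost of the safe policy.

\begin{remark}[On the assumptions in Theorem \ref{thm:main}]\label{rem:ass}
Suppose that some state $y^*$ is occupied at some fixed stage $m$ with positive probability, from every initial state and under every policy. Suppose also that, for some $\delta_1>0$,
\[
\rho_{x,u}(v+z)\ge\rho_{x,u}(v)+\delta_1\,Q_{x,u}\cdot z\qquad\text{for all } v \text{ and all } z\ge0 .
\]
This inequality holds for every mixture that gives positive weight to the expectation, including the mean-semideviation with $\chi<1$. Then (A1) and (A4) are immediate.

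For (A2), iteration gives $T^m(v+z)\ge T^mv+\delta_2z(y^*)$ for $z\ge0$ and some $\delta_2>0$. Apply this to $v'-v-\min(v'-v)$ and to $\max(v'-v)-(v'-v)$. It follows that $T^m$ contracts the span seminorm by the factor $1-\delta_2$. The intervals $[\min(L_{n+1}-L_n),\max(L_{n+1}-L_n)]$ are nested, so they shrink geometrically to a point $g$. This proves (A2).

Finally, (A3) says that every safe policy has a recurrent state with a positive premium. It holds, for instance, if all transition probabilities are positive, $\rho_{x,u}(v)>Q_{x,u}\cdot v$ for nonconstant $v$, and $\min_ud(x,u)$ is not constant in $x$. The last condition makes $h$ nonconstant.
\end{remark}

\section{The Optimal Cost over an Infinite Horizon}\label{sec:disc}
With discounting, the layer appears as a power law. In this section $\beta\in(0,1)$ is fixed, and (A1)--(A4) are not assumed.

\subsection{The critical order}
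Let $J^\pi(x)=\E\sum_k\beta^kc(x_k,u_k)$. Let $R^\pi$ be the bounded solution of $R^\pi(x)=d(x,u)+\beta\rho_{x,u}(y\mapsto R^{\pi_y}(y))$. By contraction, the least risk is the unique solution of
\[
L(x)=\min_{u\in U(x)}\{d(x,u)+\beta\rho_{x,u}(L)\}.
\]
We now call the minimizers in this equation safe, and we assume strict monotonicity in the following form.
\begin{itemize}
\item[(B)] For each safe pair $(x,u)$, every $p\in\partial\rho_{x,u}(L)$ has the same support as $Q_{x,u}$.
\end{itemize}
Put $W(x,s)=\inf\{J^\pi(x):\pi\in\Pi,\ R^\pi(x)\le L(x)+s\}$. A pair $(u,s')$ with $s'\ge0$ is now admissible at $(x,s)$ if $d(x,u)+\beta\rho_{x,u}(L+s')\le L(x)+s$. For a safe action, this implies
\begin{equation}\label{eq:budget}
\beta\,p\cdot s'\le s\qquad\text{for all }p\in\partial\rho_{x,u}(L).
\end{equation}
By (B), a zero slack remains zero. Hence $W(x,0)$ equals $J_0(x)$, the optimal cost of the MDP restricted to safe actions. Let $J_\infty$ be the unconstrained optimal cost. We study the saving
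\[
G(x,s):=W(x,0)-W(x,s)\in[0,\,J_0(x)-J_\infty(x)].
\]
Let $\Delta(x,u):=c(x,u)+\beta Q_{x,u}\cdot J_0-J_0(x)$, which is nonnegative for safe actions. Splitting a policy into its first action and its continuations gives
\begin{equation}\label{eq:G}
G(x,s)=\sup_{(u,s')\text{ admissible}}\Bigl\{-\Delta(x,u)+\beta\sum_yQ_{x,u}(y)\,G(y,s'(y))\Bigr\}.
\end{equation}

Let $U^\circ(x)$ be the set of safe actions with $\Delta(x,u)=0$. Fix an initial state $x_0$ with $J_0(x_0)>J_\infty(x_0)$; at any other state, $G$ vanishes identically. Let $S_1$ be the set of states that have $J_0>J_\infty$ and can be reached from $x_0$ by actions in $U^\circ$. For $t\ge1$ and $a\in[0,\infty)^{S_1}$, define
\[
(\cK_ta)(x):=\beta\max_{u\in U^\circ(x)}\ \min_{p\in\partial\rho_{x,u}(L)}\ \sum_{y\in S_1}Q_{x,u}(y)^t\,p(y)^{1-t}\,a(y),\qquad x\in S_1,
\]
omitting the terms with $Q_{x,u}(y)=0$. By (B), this is continuous in $(t,a)$. The \emph{critical order} and the associated exponent are
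\[
t^*:=\sup\{t\ge1:\ \cK_ta\le a\text{ for some strictly positive }a\},\qquad\alpha:=1-1/t^* .
\]
Since $\cK_1\mathbf 1\le\beta\mathbf 1$, we have $t^*\in(1,\infty]$ and $\alpha\in(0,1]$.

\subsection{The power law}
\begin{theorem}[Discounted boundary layer]\label{thm:disc}
Assume (B), let $J_0(x_0)>J_\infty(x_0)$, and let $0<s\le1$.
\begin{itemize}
\item[(a)] For every fixed $\alpha'<\alpha$, we have $G(x_0,s)\le Cs^{\alpha'}$.
\item[(b)] If $t^*<\infty$, then $G(x_0,s)\ge s^\alpha/C$. Thus $G(x_0,s)=s^{\alpha+o(1)}$ as $s\downarrow0$.
\item[(c)] If $t^*<\infty$ and the states of $S_1$ can all be reached from one another by actions in $U^\circ$, then $s^\alpha/C\le G(x_0,s)\le Cs^\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step (1): only $U^\circ$ matters.} For small $s$, only safe actions are admissible, and \eqref{eq:budget} gives $s'\le Cs$ on the support of $Q_{x,u}$. By \eqref{eq:G}, the bounded nondecreasing function $\bar G(s):=\max_xG(x,s)$ satisfies $\bar G(s)\le\beta\bar G(Cs)$. Hence $\bar G(s)\to0$ as $s\downarrow0$. It follows that, for $s$ below some $\bar s>0$, the safe actions with $\Delta>0$ give negative values in \eqref{eq:G}, bounded away from zero. Since $G\ge0$, the supremum can then be restricted to $U^\circ(x)$.

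\emph{Step (2): upper bounds.} Let $t>1$ and let $a$ be strictly positive with $\cK_ta\le a$. Put $\alpha_t=1-1/t$. For $x\in S_1$ and $u\in U^\circ(x)$, write $Q=Q_{x,u}$ and take the minimizing $p$ in the definition of $\cK_t$. For admissible $s'$, H\"older's inequality and \eqref{eq:budget} give
\[
\beta\sum_{y\in S_1}Q(y)a(y)^{1/t}s'(y)^{\alpha_t}
\le\Bigl(\beta\sum_{y\in S_1}Q(y)^tp(y)^{1-t}a(y)\Bigr)^{1/t}(\beta\,p\cdot s')^{\alpha_t}
\le a(x)^{1/t}s^{\alpha_t}.
\]
Choose $C$ so that $F(x,s):=Ca(x)^{1/t}s^{\alpha_t}$ is at least $G(x,s)$ for all $x\in S_1$ and $s\ge\bar s$. Let $m$ be the supremum of $(G-F)_+$ over $S_1\times[0,\infty)$. The function $G$ vanishes at those successors under $U^\circ$ that lie outside $S_1$. Step (1) and the last display therefore give $m\le\beta m$, so $G\le F$. Taking $t$ close enough to $t^*$ proves (a).

Under the hypotheses of (c), take such pairs $(t,a)$ with $t\to t^*$ and $\sum_xa(x)=1$. A limit point satisfies $\cK_{t^*}a\le a$ and $a\ne0$. If $a(x)=0$, then $a$ vanishes at all successors of $x$ in $S_1$ under $U^\circ$. A path under $U^\circ$ between two states of $S_1$ stays in $S_1$, because the inequality $J_0>J_\infty$ passes from a state to its predecessors under $U^\circ$. Hence $a$ is strictly positive, and the argument above applies with $t=t^*$.

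\emph{Step (3): a tilted chain.} Assume that $t^*<\infty$. Let $t>t^*$ and $\epsilon>0$. Brouwer's theorem, applied on the simplex to the normalization of $a\mapsto\cK_ta+\epsilon\mathbf 1$, gives a strictly positive $a$ with $\cK_ta+\epsilon\mathbf 1=\lambda a$. By the definition of $t^*$, we have $\lambda>1$. Letting $t\downarrow t^*$ and $\epsilon\downarrow0$ yields a vector $a$ in the simplex with $\cK_{t^*}a\ge a$. From now on $t=t^*$, and $S_2$ is the support of $a$.

For $x\in S_2$, choose $u$ and $p$ that attain $(\cK_ta)(x)$, and write $Q=Q_{x,u}$. Define
\[
\widetilde Q_x(y):=\frac{\beta\,Q(y)^tp(y)^{1-t}a(y)}{(\cK_ta)(x)},\qquad b_x(y):=\frac{\widetilde Q_x(y)}{p(y)},
\]
both being zero outside $S_2$ and outside the support of $Q$. Then $\widetilde Q_x$ is a probability vector on $S_2$. The first-order condition for $p$ gives $p'\cdot b_x\le1$ for all $p'\in\partial\rho_{x,u}(L)$. By \eqref{eq:exp}, there are $C_2,\eta>0$ such that
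\[
s':=e^{-\varepsilon}s\,b_x/\beta,\qquad\varepsilon:=C_2s^\eta,
\]
is admissible for $s\le\bar s$, after decreasing $\bar s$ if necessary. We also require $C_2\bar s^\eta\le\frac12\log(1/\beta)$. Since $\alpha t=t-1$,
\[
\beta\,Q(y)\,a(y)^{1/t}\bigl(b_x(y)/\beta\bigr)^\alpha=\widetilde Q_x(y)\,(\cK_ta)(x)^{1/t}\ge\widetilde Q_x(y)\,a(x)^{1/t}.
\]
By \eqref{eq:G}, the ratio $H(x,s):=G(x,s)/(a(x)^{1/t}s^\alpha)$ therefore satisfies
\begin{equation}\label{eq:H}
H(x,s)\ge e^{-\alpha\varepsilon}\sum_{y:\,\widetilde Q_x(y)>0}\widetilde Q_x(y)\,H(y,s'(y)),\qquad x\in S_2,\quad 0<s\le\bar s .
\end{equation}

\emph{Step (4): the lower bound.} We first check that $G(x,\bar s)>0$ on $S_2$. Use the actions chosen in Step (3) on $S_2$ and any actions of $U^\circ$ elsewhere, always with the admissible choice $s'=s/\beta$. After a fixed number of stages, the slack is so large that every continuation is feasible. With positive probability the state is then still in $S_2\subseteq S_1$. Switching to an unconstrained optimal policy thus gives a positive saving.

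Now start from $x\in S_2$ and $s\le\bar s$, and run the chain $\widetilde Q$ with the slack updates of Step (3). Let $\sigma$ be the first stage with $s_\sigma>\bar s$. The process $\log s_k$ has bounded increments and drift
\[
\KL(\widetilde Q_x\|p)+\log(1/\beta)-\varepsilon\ge\tfrac12\log(1/\beta).
\]
Hence $\sigma$ is almost surely finite and $s_\sigma\le C$, so that $H(x_\sigma,s_\sigma)\ge1/C$. The argument of \eqref{eq:sum}, with $X_k=s_k^\eta$, gives $\widetilde\E\sum_{k<\sigma}\varepsilon_k\le C$. Iterating \eqref{eq:H} and using Fatou's lemma and Jensen's inequality, we get
\[
H(x,s)\ge\widetilde\E\Bigl[e^{-\alpha\sum_{k<\sigma}\varepsilon_k}H(x_\sigma,s_\sigma)\Bigr]\ge1/C .
\]
Finally, a state $x\in S_2$ can be reached from $x_0$ by actions in $U^\circ$ while the slack is kept constant. So \eqref{eq:G} gives $G(x_0,s)\ge G(x,s)/C$. Monotonicity in $s$ covers $\bar s\le s\le1$. This proves (b) and completes (c).
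\end{proof}

\begin{remark}[A spectral equation]\label{rem:renyi}
Suppose that $U^\circ$ consists of one policy with an irreducible transition matrix $Q$, and that its risk mappings are differentiable at $L$. Let $P$ be the matrix of their gradients, and suppose that $P\ne Q$. Then $S_1=S$, and $t^*$ is the unique root $t>1$ of
\begin{equation}\label{eq:spr}
\beta\,\mathrm{spr}\bigl[Q(x,y)^tP(x,y)^{1-t}\bigr]_{x,y}=1,
\end{equation}
where $\mathrm{spr}$ is the spectral radius. Indeed, this radius equals one at $t=1$ and is log-convex in $t$ \cite{Kingman}. By Jensen's inequality it is at least $e^{(t-1)\kappa}$, where $\kappa>0$ is the relative entropy rate of $Q$ with respect to $P$. In particular,
\[
\alpha\le\frac{\log(1/\beta)}{\kappa+\log(1/\beta)}<1 .
\]
Equation \eqref{eq:spr} says that $t-1$ times the R\'enyi divergence rate of order $t$ equals $\log(1/\beta)$.
\end{remark}

\section{Discussion}\label{sec:dis}
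We return to the notation of Section \ref{sec:finite}, except where the discounted problem is mentioned.

\subsection{Comparison with time-inconsistent constraints}
Let $\varrho$ be the expectation, a CVaR or a mean-semideviation, applied once to the total $D_N$. The static counterpart of $\mathcal{OPT}$, with the same threshold, has value
\[
W_N^{\rm st}(x,s):=\min\{J_N^\pi(x):\ \pi\in\Pi,\ \varrho(D_N)\le L_N(x)+s\}.
\]

\begin{corollary}[Price of time consistency]\label{cor:static}
Assume (A1)--(A4). For all large $N$ and all $s\ge e^{-\theta_0N}$ with $g+s/N\in I$,
\[
W_N(x,s)-W_N^{\rm st}(x,s)=\Gamma\log^+(1/s)+O(1).
\]
\end{corollary}
\begin{proof}
Put $r=g+s/N$. By Theorem \ref{thm:main}, it suffices to show that $W_N^{\rm st}(x,s)=N\varphi(r)+O(1)$. The lower bound follows from \eqref{eq:regret}, since $\varrho\ge\E$.

For the upper bound, let $Y_k=D_k-kr+A$ with a constant $A>0$. In blocks of a large constant length $K$, use $f^-$ if $Y>0$ at the start of the block, and $f^+$ otherwise. Suppose that $\lambda>0$. When $|Y|$ exceeds a constant, its drift over a block is at most $-1$. Lemma \ref{lem:drift} gives
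\[
\E e^{\omega|Y_N|}\le C+C\vartheta^{N/K}e^{\omega A},
\]
with $C$ independent of $A$. If $\lambda=0$, the same bound holds with $(Y_N)_+$ in place of $|Y_N|$. For large $N$, it follows that $\varrho(Y_N)\le\varrho((Y_N)_+)\le C$, and hence $\varrho(D_N)\le Nr-A+C$. A large fixed $A$ makes the policy feasible. By \eqref{eq:regret}, its cost is $N\varphi(r)+O(1)$.
\end{proof}

\subsection{Risk mappings that are not strictly monotone}
The mapping CVaR ignores outcomes strictly below its quantile, so it typically violates (A4). Slack on such outcomes is free, and the layer disappears.

\begin{proposition}[No layer]\label{prop:cvar}
Assume (A1)--(A3), with a unique safe policy $f_0$. Let $x^*$ be recurrent under $f_0$, and let $y^*$ be a possible successor of $x^*$. Suppose that $\rho=\rho_{x^*,f_0(x^*)}$ satisfies $\rho(v+\bar s\mathbf 1_{y^*})=\rho(v)$ for some $\bar s\in(0,1]$ and all $v$ near $h$. Then $W_N(x,0)=N\varphi(g)+O(\sqrt N)$. The error is $O(1)$ if $g$ is not a breakpoint of $\varphi$.
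\end{proposition}
\begin{proof}
For large $n$, the policy $f_0$ attains the minimum in \eqref{eq:L}. Hence $s'=\bar s\mathbf 1_{y^*}$ is admissible at $(n,x^*,0)$. Use the minimizers in \eqref{eq:L} with zero slack until the transition from $x^*$ to $y^*$ occurs, which takes bounded expected time. Then apply Lemma \ref{lem:bulk}, which also supplies the lower bound.
\end{proof}

\subsection{Computational issues}
The policy constructed for Theorem \ref{thm:main} satisfies the constraint exactly, and it stores only the stage, the slack and its current mode and counters. Its ingredients are the unconstrained recursion \eqref{eq:L}, the linear program for $\varphi$, one entropy projection for each safe pair, and the linear-fractional problem \eqref{eq:Gamma}. No minimization over threshold functions is needed.

The layer also limits other methods. Consider a regular model with $\Gamma>0$. By \eqref{eq:profile}, any uniform estimate $W_N(x,0)-W_N(x,s)\le A_Ns+o(N)$ requires $A_N\ge e^{\bar\kappa N-o(N)}$. Sensitivity bounds in the threshold, such as those used for uniform grids \cite{CPgrid}, must therefore have exponentially large constants. At the least feasible threshold, a constraint tolerance of $N^{-k}$, for any fixed $k$, changes the optimal cost by an amount linear in $N$. In the discounted problem with $t^*<\infty$, Theorem \ref{thm:disc}(b) gives $G(x_0,s)/s\to\infty$. Hence no finite multiplier $\lambda$ makes a policy of least risk minimize $J^\pi(x_0)+\lambda R^\pi(x_0)$.

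\subsection{System maintenance example}
Consider the maintenance model of \cite{CP13}, with a normal state $0$ and a failed state $1$. Maintenance ($u=1$) leads from either state to the normal state with probability $4/5$. Without maintenance ($u=0$), a normal system fails with probability $1/2$ and a failed system stays failed. Let $c(x,u)=u$ and $d(x,u)=x$. The risk mapping is the mean-semideviation with $m=1$ and $\chi=1/2$.

A failure probability $q$ has one-step risk $q+q(1-q)/2$, which is increasing in $q$. The only safe policy is therefore to maintain at every stage. We get $g=7/25$ and $L_n(x)=x+(n-1)g$ for $n\ge1$. The model is regular and satisfies (A1)--(A4). The worst-case transition vector is $(18/25,7/25)$, so
\[
\bar\kappa=\tfrac45\log\tfrac{10}9+\tfrac15\log\tfrac57\approx0.0170 .
\]
The graph of $\varphi$ has vertices $(1/5,1)$, $(5/13,5/13)$ and $(1,0)$. Thus $g$ is not a breakpoint, and $\varphi(g)=11/15$. For $0\le s\le1$, Theorem \ref{thm:main}(b) gives
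\[
W_N(x,s)=\frac{11}{15}N+\frac4{15}\min\Bigl\{N,\ \frac{\log(1/s)}{\bar\kappa}\Bigr\}+O(\sqrt N).
\]
The error is $O(1)$ when $\log(1/s)/N$ stays away from $\bar\kappa$. With zero slack, the system is maintained at all but a bounded number of stages. Any slack $s=e^{-o(N)}\le1$ removes a fraction $4/15$ of this effort in the limit.

In the discounted problem, equation \eqref{eq:spr} becomes
\[
\beta\Bigl[\tfrac45\bigl(\tfrac{10}9\bigr)^{t-1}+\tfrac15\bigl(\tfrac57\bigr)^{t-1}\Bigr]=1 .
\]
For $\beta=63/65$ its root is $t^*=2$. By Theorem \ref{thm:disc}(c), a slack $s\le1$ then saves an amount between two positive constant multiples of $\sqrt s$.

\section{Conclusions}\label{sec:conc}
Under (A1)--(A4), a time-consistent risk constraint adds to the risk-neutral optimum a term that is logarithmic in the slack, down to exponentially small slacks. Its coefficient is set by the relative entropy between nominal and worst-case transitions. For regular models this determines the optimal cost, up to $O(\sqrt N)$, at every feasible threshold. Under discounting and (B), the same mechanism gives a power law whenever the critical R\'enyi order is finite.

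Several questions remain open. First, for models that are not regular, we have not determined the cost when $s<e^{-\theta_0N}$. In that range, exponentially small differences between tied actions can exceed the slack. Second, when $t^*=\infty$, Theorem \ref{thm:disc} gives only an upper bound on the saving. Third, we have treated one constraint and deterministic policies, and our finite-horizon results do not cover multichain models. Finally, it would be useful to know what replaces the relative entropy when the objective is itself a nested risk or the state is only partially observed.

\end{document}
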